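# Matrix-free algorithms for structured sparsity, with geometric convergence to statistical precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under restricted strong convexity, proximal gradient methods reach the statistical precision of a penalized estimator at a geometric rate. For the generalized lasso, the overlapping group lasso and their relatives, the proximal step is itself a hard problem. Known guarantees that avoid this step cost order $\sqrt{l/s}$ multiplications by the penalty matrix per halving of the error, where $l$ is its number of rows and $s$ is the sparsity. We reduce this cost to $O(\log(l/s))$ for well-conditioned penalty matrices, and give a bound for arbitrary ones. The algorithm is accelerated in the restricted condition number and applies to any decomposable norm. We also show that statistical precision is a computational threshold. Approximating the penalized estimator to a small constant fraction of that precision can require order $\sqrt{l/s}$ multiplications, even without noise.

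*Keywords:* generalized lasso; restricted strong convexity; operator splitting; acceleration; oracle complexity

## 1 Introduction

A large family of estimators in high-dimensional learning is defined by

$$\hat x\in\arg\min_{x\in\mathbb R^p}\ f(x)+\lambda h(Kx),\tag{1}$$

where $f$ is a convex differentiable empirical loss, $h$ is a norm, and $K\in\mathbb R^{l\times p}$ is scaled so that $\|K\|\le1$. We call an algorithm *matrix-free* if it uses only gradients of $f$, products with $K$ and $K^T$, and projections onto balls of the dual norm of $h$. We ask how quickly such an algorithm can estimate the parameter $x^\star$ that generated the data.

The leading example is regression, with $f(x)=\|Ax-b\|^2/(2n)$. Taking $h$ to be the $\ell_1$ norm gives the generalized lasso (Tibshirani and Taylor, 2011). A sum of Euclidean norms, with $K$ copying variables into groups, gives the overlapping group lasso. A sum of nuclear norms, with $K$ listing the unfoldings of a tensor, gives low-rank tensor regression. If $Kx^\star$ has $s$ active components and $f$ has restricted curvature $\mu$, the standard bound on $\|\hat x-x^\star\|$ has order $\lambda\sqrt s/\mu$ (Negahban et al., 2012). We refer to this bound as the *statistical precision*.

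Agarwal et al. (2012) proved that proximal gradient descent reaches this precision geometrically, at a dimension-free rate, although $f$ is not strongly convex. Related results cover homotopy (Xiao and Zhang, 2013), acceleration (Lin and Xiao, 2015) and general constraint sets (Oymak et al., 2018). Applied to (1), they need an exact proximal or projection step for $h(K\cdot)$.

Primal-dual splitting avoids that step (Loris and Verhoeven, 2011; Condat, 2013; Vũ, 2013), but its optimal worst-case rate is sublinear (Chen et al., 2014). Linear rates are known locally (Liang et al., 2018), or when the objective is strongly convex and $K$ has full row rank (Chen et al., 2013; Condat et al., 2026). In the examples above, both of these conditions typically fail.

There are two general routes to a global geometric rate. One computes the proximal step inexactly (Schmidt et al., 2011; Beck and Teboulle, 2014). The other restarts a splitting or smoothing method under an approximate sharpness condition (Colbrook, 2022; Neyra-Nesterenko and Adcock, 2023). For the $\ell_1$ norm, both pay a factor of order $\sqrt{l/s}$, because the dual ball has radius $\lambda\sqrt l$ while the target accuracy scales as $\lambda\sqrt s$. Dimension-free rates are known for hard thresholding in a frame (Foucart, 2016; Giryes, 2016), but they require a restricted isometry and access to a dual frame. To our knowledge, it has remained open whether the guarantee of Agarwal et al. has a matrix-free counterpart without the polynomial factor.

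We answer this question in three steps. First, we construct a substitute for the proximal step by regularizing only the part of the dual variable that $K^T$ nearly annihilates. A block bidiagonal system applies this regularization without inverting any matrix. Second, we place the substitute in an accelerated homotopy and prove geometric convergence to statistical precision, with a square-root dependence on the restricted condition number. Table 1 lists the resulting costs. Third, we prove that the factor $\sqrt{l/s}$ returns if one asks for $\hat x$ to within a small constant fraction of the statistical precision.

***Organization.*** Section 2 states the assumptions and constructs the relaxed proximal step. Section 3 gives the accelerated algorithm and its consequences for random designs. Section 4 contains the lower bounds, and Section 5 concludes. Quoted results are collected in Appendix A and proofs in Appendix B.

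***Notation.*** The Euclidean and operator norms are written $\|\cdot\|$, and $P_C$ is the projection onto $C$. The dual norm of $h$ is $h^\circ$, with unit ball $\mathcal B$. We put $\Gamma=\max_{\|u\|=1}h(u)=\max_{y\in\mathcal B}\|y\|$ and $D_f(x',x)=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle$. The letters $c,C$ denote positive absolute constants.

**Table 1.** Order of the number of products with $K$ and $K^T$ per gradient. Degrees, overlaps, ratios of frame bounds, tensor orders and grid dimensions are bounded. Logarithms are truncated below at 1.

| Penalty | Inexact proximal step | This paper |
|---|---|---|
| $\ell_1$ analysis in a frame; sparse fused lasso | $\sqrt{l/s}$ | $\log(l/s)$ |
| Overlapping groups, $s$ of $g$ active | $\sqrt{g/s}$ | $\log(g/s)$ |
| Tensor of side $N$, multilinear ranks $\le r$ | $\sqrt{N/r}$ | $\log(N/r)$ |
| Total variation on an expander | $\sqrt{l/s}$ | $\log(l/s)$ |
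| Total variation on a grid of dimension $q\ge3$ | $\sqrt{p/s}$ | $(p/s)^{1/q}\log^3(p/s)$ |

## 2 Relaxation

### 2.1 Statistical assumptions

Fix a cutoff $\chi\ge1$, and let $K=\sum_i\sigma_iu_iv_i^T$ be a singular value decomposition. Define

$$P=\sum_{\sigma_i\ge1/\chi}u_iu_i^T,\qquad G=\sum_{\sigma_i\ge1/\chi}\sigma_i^{-1}v_iu_i^T,\qquad \Pi=I-GK,\qquad d=\operatorname{rank}\Pi .$$

These objects appear only in the analysis. If $1/\chi$ is the smallest nonzero singular value, then $G$ is the pseudoinverse of $K$ and $\Pi$ projects onto $\ker K$. A smaller $\chi$ treats further directions as if they were unpenalized, as in Wang et al. (2016).

We measure errors in the seminorm

$$\mathcal R(\Delta)=\min\{h(v):Pv=PK\Delta\}\le h(K\Delta).$$

Every $v$ that is feasible here satisfies $\Delta=\Pi\Delta+Gv$.

Our assumptions involve numbers $L\ge\mu>0$, $\tau\ge0$ and $\lambda,\Psi>0$.

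**(A1) Sparsity.** For all $v\in\mathbb R^l$,
$$h(Kx^\star+v)\ge h(Kx^\star)+h(v)-\Psi\|v\|-\lambda\Psi^2/\mu .$$

**(A2) Noise.** $h^\circ(G^T\nabla f(x^\star))\le\lambda/2$ and $\|\Pi\nabla f(x^\star)\|\le\lambda\Psi$.

**(A3) Restricted curvature.** $\tau\Psi^2\le2^{-17}\mu$, and for all $x,\Delta$,
$$\tfrac\mu2\|\Delta\|^2-\tau\mathcal R(\Delta)^2\le D_f(x+\Delta,x)\le\tfrac L2\|\Delta\|^2+\tau\mathcal R(\Delta)^2 .$$

Condition (A1) is the usual consequence of decomposability. It holds with $\Psi=2\sqrt s$ for $s$ active coordinates or groups, and with $\Psi=2\sqrt{2r}$ for the nuclear norm at rank $r$. Its last term allows approximate sparsity: for the $\ell_1$ norm, the entries outside the largest $s$ may have total magnitude $\lambda\Psi^2/(2\mu)$.

Condition (A2) is the customary rule for choosing $\lambda$ in the generalized lasso (Hütter and Rigollet, 2016; Wang et al., 2016). It implies

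$$|\langle\nabla f(x^\star),\Delta\rangle|\le\tfrac\lambda2\mathcal R(\Delta)+\lambda\Psi\|\Delta\|.\tag{2}$$

Condition (A3) is that of Agarwal et al. (2012), with $\mathcal R$ in place of $h(K\cdot)$. The two versions agree if $P=I$, and ours is stronger in general. We verify it for random designs in Section 3.

Put $\kappa=L/\mu$. The statistical precision is

$$\varepsilon=\lambda\Psi/\mu,$$

a name justified by the following standard bound.

**Proposition 1.** *Under (A1)–(A3), every solution of (1) satisfies $\|\hat x-x^\star\|\le5\varepsilon$.*

### 2.2 Relaxed proximal step

The proximal point of $t\,h(K\cdot)$ at $w$ is $w-K^Ty$, where $y$ minimizes $\frac12\|K^Ty-w\|^2$ over $t\mathcal B$. This dual objective is flat along $\ker K^T$. We consider instead

$$\bar Q(y)=\tfrac12\|K^Ty-w\|^2+\tfrac12\langle y,Sy\rangle,\qquad S\succeq0.\tag{3}$$

Taking $S$ proportional to $I$ is the smoothing of Nesterov (2005). It penalizes the dual vector in (A2) that absorbs the noise, whose length can be of order $\lambda\Gamma$. That vector lies in the range of $P$, so we want $PS$ to be very small and $KK^T+S$ to be well conditioned. For a tight frame, taking $S$ proportional to $I-P$ gives the balanced formulation used in image restoration (Shen et al., 2011).

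For general $K$ we obtain a suitable $S$ implicitly. Choose an integer $m\ge0$ with $2^m\ge\Gamma/\Psi$, and put $a=1/(2\chi)$. For even $j$ let $y_j\in\mathbb R^l$ and $K_j=K^T$. For odd $j$ let $y_j\in\mathbb R^p$ and $K_j=K$. For $\mathbf y=(y_0,\dots,y_m)$, define

$$Q(\mathbf y)=\tfrac12\|K^Ty_0-w\|^2+\tfrac12\sum_{j=1}^m\|K_jy_j-ay_{j-1}\|^2+\tfrac{a^2}2\|y_m\|^2.\tag{4}$$

This block bidiagonal system iterates the scaled augmented system of Björck (1967). We minimize $Q$ over $Y=\{\mathbf y:y_0\in t\mathcal B\}$ by accelerated projected gradient descent. Set

$$\omega=\frac1{2\chi(m+2)},\qquad J=\lceil8\chi(m+2)^2\rceil,\qquad \mathbf y^{-1}=\mathbf y^0=(P_{t\mathcal B}(Kw/4),0,\dots,0),$$

and iterate

$$
\begin{aligned}
\bar{\mathbf y}^i&=\mathbf y^i+\tfrac{1-\omega}{1+\omega}(\mathbf y^i-\mathbf y^{i-1}),\\
\mathbf y^{i+1}&=P_Y\big(\bar{\mathbf y}^i-\tfrac14\nabla Q(\bar{\mathbf y}^i)\big).
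\end{aligned}\tag{5}
$$

The *relaxed proximal step* is $\mathsf T_t(w)=w-K^Ty_0^J$. Each iteration uses one projection and $2(m+1)$ products, so evaluating $\mathsf T_t$ takes $O(\chi(m+1)^3)$ products.

### 2.3 Error analysis

We do not claim that $\mathsf T_t$ is an accurate approximation of the proximal map. The statistical analysis needs only the following inequality.

**Proposition 2.** *Assume (A1). For every $w\in\mathbb R^p$ and $t>0$, the point $z=\mathsf T_t(w)$ satisfies*

$$\langle z-w,z-x^\star\rangle+t\,\mathcal R(z-x^\star)\le t\Psi\|z-x^\star\|+t\lambda\Psi^2/\mu+\tfrac12t^2\Psi^2.\tag{6}$$

The proof rests on two lemmas. The first says which matrices $S$ are harmless.

**Lemma 1.** *Assume (A1). Let $0\preceq S\preceq I/4$ and $\|PS\|\le4^{-m-1}$. If $y\in t\mathcal B$ satisfies*

$$\bar Q(y)-\min_{t\mathcal B}\bar Q\le4^{-m}t^2\Psi^2/640,$$

*then $z=w-K^Ty$ satisfies (6).*

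The second shows that (4) realizes such a matrix and is well conditioned.

**Lemma 2.** *The Hessian of $Q$ lies between $4\omega^2I$ and $4I$. Minimizing $Q$ over $y_1,\dots,y_m$ gives $\bar Q(y_0)$ with*

$$S=a^2\Big(\sum_{j=0}^m(KK^T/a^2)^j\Big)^{-1},$$

*and the minimizing blocks satisfy $\|y_j\|\le\|y_0\|$.*

**Remark 1.** If $K$ has no singular value in $(0,1/\chi)$, one auxiliary block suffices. Replace (4) by $\frac12\|K^Ty_0-w\|^2+\frac12\|Ky_1-ay_0\|^2$, and take $\omega=a/2$ and $J=\lceil16\chi(m+2)\rceil$. Proposition 2 then holds at a cost of $O(\chi(m+1))$ products; see Appendix B.1. This variant gives the first four rows of Table 1.

## 3 Acceleration

### 3.1 Algorithm

We combine the constant-momentum method of Nesterov (2004) with a decreasing penalty level, in the spirit of Lin and Xiao (2015). Let $\theta=1/(2\sqrt\kappa)$ and $x^0=z^0=0$. For $k\ge0$, compute

$$
\begin{aligned}
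\bar x^k&=(x^k+\theta z^k)/(1+\theta),\\
\bar z^k&=(1-\theta)z^k+\theta\bar x^k,\\
z^{k+1}&=\mathsf T_{\theta\lambda_k/\mu}\big(\bar z^k-(\theta/\mu)\nabla f(\bar x^k)\big),\\
x^{k+1}&=(1-\theta)x^k+\theta z^{k+1},\\
\lambda_{k+1}&=\max\{\lambda,(1-\theta/8)\lambda_k\}.
\end{aligned}\tag{7}
$$

The step size depends on the restricted constants. The global Lipschitz constant of $\nabla f$, which is of order $p/n$ for an isotropic random design with $p>n$, plays no role.

### 3.2 Convergence analysis

**Theorem 1.** *Assume (A1)–(A3), and let $\lambda_0\ge\max\{\lambda,\sqrt{L\mu}\,\|x^\star\|/\Psi\}$. Then for all $k\ge0$,*

$$\|x^k-x^\star\|\le20\,\lambda_k\Psi/\mu,\qquad D_f(x^k,x^\star)\le200\,\lambda_k^2\Psi^2/\mu .$$

Counting the iterations until $\lambda_k=\lambda$ gives the complexity.

**Corollary 1.** *For the smallest admissible $\lambda_0$, we have $\|x^k-x^\star\|\le20\varepsilon$ and $\|x^k-\hat x\|\le25\varepsilon$ whenever*

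$$k\ge16\sqrt\kappa\,\log\big(\sqrt\kappa\,\|x^\star\|/\varepsilon\big).$$

*For the smallest admissible $m$, each iteration uses one gradient and $O(\chi\log^3(2+\Gamma/\Psi))$ products. In the setting of Remark 1, $O(\chi\log(2+\Gamma/\Psi))$ products suffice.*

Overestimates of $\|x^\star\|/\Psi$ and $\Gamma/\Psi$ affect only the logarithms, so the sparsity need not be known.

#### Random designs

Let $f(x)=\|Ax-b\|^2/(2n)$, where the $n$ rows of $A$ are independent $\mathcal N(0,\Sigma)$ vectors and $\Sigma\succ0$.

**Proposition 3.** *Let $W>0$ be an upper bound on $\mathbb E\,h^\circ(G^T\Sigma^{1/2}\xi)$, where $\xi\sim\mathcal N(0,I)$. If $n\ge Cd$, then with probability at least $1-e^{-cn}$ the two-sided inequality in (A3) holds with*

$$\mu=\lambda_{\min}(\Sigma)/2,\qquad L=2\lambda_{\max}(\Sigma),\qquad\tau=CW^2/n .$$

For the generalized lasso this yields the following guarantee.

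**Corollary 2.** *Let $h=\|\cdot\|_1$ and $l\ge2$, and suppose $Kx^\star$ has at most $s$ nonzero entries, where $s\ge1$. Let $b=Ax^\star+e$, with $e\sim\mathcal N(0,\nu^2I)$ independent of $A$ and $\nu>0$. Let $\rho\ge1$ bound the column norms of $G$, and set*

$$\lambda=8\nu\rho\sqrt{\lambda_{\max}(\Sigma)\log l/n},\qquad\Psi^2=4s+d/(\rho^2\log l).$$

*If $n\ge C\kappa(\rho^2s\log l+d)$, then with probability at least $1-3/l-2e^{-cn}$, Corollary 1 holds with*

$$\varepsilon^2\le C\,\frac{\nu^2\lambda_{\max}(\Sigma)}{\lambda_{\min}(\Sigma)^2}\cdot\frac{\rho^2s\log l+d}{n}.$$

#### Comparison with known rates

Suppose the eigenvalues of $K^TK$ and $\Sigma$ are bounded above and away from zero. Then $d=0$ for a constant $\chi$, and we may take $\rho=\chi$. From $n\gtrsim s\log l$ samples, (7) reaches squared error $O(\nu^2s\log l/n)$. Each halving of the error bound costs $O(1)$ gradients and $O(\log(2+l/s))$ products.

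In comparison, the fast dual method of Beck and Teboulle (2014) computes a proximal point to accuracy $O(t\Gamma/N)$ in $N$ iterations. Accuracy $t\Psi$ therefore costs order $\Gamma/\Psi$, which is the middle column of Table 1. The restart schemes cited in Section 1 have the same polynomial factor, although they apply under null space conditions weaker than (A3).

The cutoff matters when $K$ is ill conditioned. Let $K$ be the incidence matrix of a $q$-dimensional grid of side $N=p^{1/q}$, divided by $2\sqrt q$. The eigenvalues of $K^TK$ are

$$q^{-1}\sum_{i=1}^q\sin^2\frac{\pi k_i}{2N}\ \ge\ \frac{\|k\|^2}{qN^2},\qquad k\in\{0,\dots,N-1\}^q .$$

For $s\le p$, the choice $\chi=(p/s)^{1/q}$ thus gives $d\le(1+\sqrt q)^qs$. The columns of $G$ are no longer than those of the pseudoinverse. Hence $\rho^2=O(\log p)$ for $q=2$, and $\rho^2=O(1)$ for fixed $q\ge3$ (Hütter and Rigollet, 2016). The cutoff leaves the order of the statistical bound unchanged, and we obtain the last row of Table 1.

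## 4 Lower bounds

Our lower bounds already hold for denoising, where $f(x)=\frac12\|x-b\|^2$, $\mu=L=1$ and $\tau=0$. Throughout this section $h=\|\cdot\|_1$.

### 4.1 Below statistical precision

With exact proximal steps, the optimization error falls geometrically to a level that can be much smaller than the statistical error (Agarwal et al., 2012). This stronger property has no matrix-free counterpart.

We allow any deterministic algorithm that knows $b$, $\lambda$ and $s$, accesses $K$ through $N$ adaptively chosen products with $K$ or $K^T$, and otherwise computes freely.

**Theorem 2.** *Let $s$ be even, $l=2p$, $\lambda>0$, and $N+2\le\min\{s/2,\sqrt{p/s}\}$. For every such algorithm, with output $x^{\rm out}$, each of the following holds on some instance in which $I/9\preceq K^TK\preceq I$ and $Kx^\star$ has at most $s$ nonzero entries.*

*(i) We have $b=x^\star$, conditions (A1)–(A3) hold with $\chi=3$ and $\Psi=2\sqrt s$, and*
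$$\|x^{\rm out}-\hat x\|\ge\varepsilon/60 .$$

*(ii) We have $b=x^\star+K^Ty$ for some $y$ with $\|y\|_\infty\le\lambda/2$, and*
$$\|x^{\rm out}-x^\star\|\ge\frac{\lambda\sqrt p}{27(N+2)} .$$

Part (i) exhibits a threshold. For any denoising instance satisfying (A1) and (A2), inequalities (2) and (6) show that $\delta=\|\mathsf T_\lambda(b)-x^\star\|$ satisfies $\delta^2\le2\varepsilon\delta+\frac32\varepsilon^2$, so $\delta\le3\varepsilon$. On the matrices of Theorem 2, coming within $8\varepsilon$ of $\hat x$ therefore costs $O(\log(p/s))$ products. When $s^3\ge4p$ and $p/s$ is large, coming within $\varepsilon/61$ costs $\Theta(\sqrt{p/s})$ products in the worst case. The matching upper bound is that of Beck and Teboulle (2014).

Part (ii) explains the form of (A2). The bound $\|\hat x-x^\star\|=O(\lambda\sqrt s)$ requires only that *some* small dual vector absorbs the noise. That weaker condition does not suffice for fast computation.

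### 4.2 Local algorithms on grids

Call an estimator on a graph *$N$-local* if its value at each vertex depends only on the data within distance $N$. Let $K$ be a scaled incidence matrix. Any method built from $N$ products and coordinatewise maps, with parameters fixed in advance, is then $N$-local. For denoising this includes (7) and the usual splitting methods.

**Proposition 4.** *On the $q$-dimensional grid, let $b=x^\star+\nu\xi$ with $\xi\sim\mathcal N(0,I)$. Every $N$-local estimator satisfies*

$$\sup_{x^\star=\beta\mathbf 1,\ |\beta|\le\nu}\mathbb E\|x^{\rm out}-x^\star\|^2\ge\frac{\nu^2p}{(2N+1)^q+\pi^2}.$$

Thus risk $\nu^2s\,\mathrm{polylog}(p)$ requires $N$ of order $(p/s)^{1/q}$, up to logarithms. Local methods cannot improve the exponent in the last row of Table 1.

## 5 Conclusion

Matrix-free methods can reach the statistical precision of (1) at an accelerated geometric rate. For well-conditioned penalty matrices, the absence of an exact proximal step costs only a logarithm. Computing the penalized estimator to a constant factor more accurately can be polynomially harder.

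The iterates of (7) are not claimed to converge to $\hat x$. Our constants are conservative, and we have not tested the method numerically. We leave open whether the cubic logarithm can be reduced for general $K$, and whether Theorem 2 extends to randomized algorithms.

## Appendix A. Quoted results

***Projected gradient methods*** (Beck, 2017, Theorems 10.16 and 10.42). Let $Q$ be $4$-smooth and $4\omega^2$-strongly convex, with minimizer $\hat{\mathbf y}$ over a closed convex set $Y$. The point $\mathbf y^0=P_Y(-\nabla Q(0)/4)$ satisfies

$$Q(\mathbf y^0)-Q(\hat{\mathbf y})+2\|\mathbf y^0-\hat{\mathbf y}\|^2\le2\|\hat{\mathbf y}\|^2 .$$

Iteration (5) satisfies

$$Q(\mathbf y^J)-Q(\hat{\mathbf y})\le(1-\omega)^J\big[Q(\mathbf y^0)-Q(\hat{\mathbf y})+2\omega^2\|\mathbf y^0-\hat{\mathbf y}\|^2\big].$$

Together these give

$$Q(\mathbf y^J)-Q(\hat{\mathbf y})\le2e^{-\omega J}\|\hat{\mathbf y}\|^2.\tag{8}$$

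***Matrix deviation*** (Liaw et al., 2017). There is an absolute constant $C_0$ with the following property. Let $Z$ be an $n\times p$ standard Gaussian matrix, let $T$ be a subset of the unit ball containing $0$, and let $u\ge0$. With probability at least $1-e^{-u^2}$,

$$\sup_{x\in T}\big|\|Zx\|-\sqrt n\|x\|\big|\le C_0\Big(\mathbb E\sup_{x\in T}\langle\xi,x\rangle+u\Big),\qquad\xi\sim\mathcal N(0,I).\tag{9}$$

***The van Trees inequality*** (Gill and Levit, 1995). Let $\beta$ have density $\nu^{-1}\cos^2(\pi\beta/(2\nu))$ on $[-\nu,\nu]$. Every estimator of $\beta$ from $k$ independent $\mathcal N(\beta,\nu^2)$ observations has Bayes squared error at least $\nu^2/(k+\pi^2)$.

## Appendix B. Proofs

### B.1 Relaxation

**Proof of Proposition 1.** Put $\Delta=\hat x-x^\star$ and $\delta=\|\Delta\|$. Compare the objective at $\hat x$ and at $x^\star$. By (A1), (2) and $\mathcal R(\Delta)\le h(K\Delta)$,

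$$D_f(\hat x,x^\star)+\tfrac\lambda2\mathcal R(\Delta)\le\mu(2\varepsilon\delta+\varepsilon^2).$$

Since $D_f\ge0$, we have $\mathcal R(\Delta)\le2\Psi(2\delta+\varepsilon)$. Then (A3) gives

$$\tfrac12\delta^2\le2\varepsilon\delta+\varepsilon^2+2^{-15}(2\delta+\varepsilon)^2 .$$

If $\delta\ge5\varepsilon$, the right side is below $0.45\,\delta^2$, a contradiction. ∎

**Proof of Lemma 1.** Let $u=-\nabla\bar Q(y)=Kz-Sy$, and define

$$g=t\,h(u)-\langle y,u\rangle=\max_{y'\in t\mathcal B}\langle u,y'-y\rangle .$$

The Hessian of $\bar Q$ has norm at most $5/4$, and $t\mathcal B$ has diameter $2t\Gamma$. Moving from $y$ a fraction $\beta\in(0,1]$ of the way to a maximizing $y'$ gives

$$\min_{t\mathcal B}\bar Q\le\bar Q(y)-\beta g+\tfrac52\beta^2t^2\Gamma^2 .$$

Take $\beta=4^{-m}/40$ and use $\Gamma^2\le4^m\Psi^2$. Then $g\le t^2\Psi^2/16+t^2\Psi^2/16=t^2\Psi^2/8$.

Now put $\Delta=z-x^\star$ and $v=u-Kx^\star=K\Delta-Sy$. Since $K^Ty=w-z$,

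$$\langle y,v\rangle=\langle w-z,\Delta\rangle-\langle y,Sy\rangle .$$

On the other hand, $y\in t\mathcal B$ and (A1) give

$$\langle y,v\rangle\ge t\,h(u)-g-t\,h(Kx^\star)\ge t\,h(v)-t\Psi\|v\|-t\lambda\Psi^2/\mu-g .$$

We have $\|v\|\le\|\Delta\|+\|Sy\|$. Also $\langle y,Sy\rangle\ge4\|Sy\|^2$, so $t\Psi\|Sy\|-\langle y,Sy\rangle\le t^2\Psi^2/16$. Therefore

$$\langle z-w,\Delta\rangle+t\,h(v)\le t\Psi\|\Delta\|+t\lambda\Psi^2/\mu+\tfrac3{16}t^2\Psi^2 .$$

Finally, $P(v+PSy)=PK\Delta$, so

$$\mathcal R(\Delta)\le h(v)+\Gamma\|PS\|\,t\Gamma\le h(v)+t\Psi^2/4 .$$

The last two displays imply (6). ∎

**Proof of Lemma 2.** The quadratic form in (4) decouples along the singular vectors of $K$. A component of $y_j$ in $\ker K_j$ contributes only $a^2$ times its squared norm to twice the form, and all claims are immediate for it.

For a singular value $\sigma>0$, let $c_j$ be the coordinate of $y_j$ along the left singular vector if $j$ is even, and along the right one if $j$ is odd. Twice the corresponding form is

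$$\sigma^2c_0^2+\sum_{j=1}^m(\sigma c_j-ac_{j-1})^2+a^2c_m^2=(\sigma^2+a^2)\sum_{j=0}^mc_j^2-2a\sigma\sum_{j=1}^mc_{j-1}c_j .$$

This is a tridiagonal Toeplitz form. With $\alpha_k=k\pi/(m+2)$ for $1\le k\le m+1$, its eigenvalues are

$$\sigma^2+a^2-2a\sigma\cos\alpha_k=(\sigma-a\cos\alpha_k)^2+a^2\sin^2\alpha_k .$$

They lie between $4a^2/(m+2)^2=4\omega^2$ and $(1+a)^2\le4$.

Next fix $c_0$. Put $c_{m+1}=0$ and $e_j=ac_{j-1}-\sigma c_j$ for $1\le j\le m+1$. Telescoping gives

$$\sum_{j=1}^{m+1}(\sigma/a)^{j-1}e_j=ac_0 .$$

Every vector $e$ satisfying this constraint arises, as one sees by solving for $c_m,\dots,c_1$ in turn. Hence

$$\min\sum_je_j^2=a^2c_0^2\Big/\sum_{j=0}^m(\sigma/a)^{2j},$$

which is the formula for $S$.

At the minimizer, $(\sigma^2+a^2)c_j=a\sigma(c_{j-1}+c_{j+1})$ for $1\le j\le m$. Thus $|c_j|\le(|c_{j-1}|+|c_{j+1}|)/2$. The sequence $|c_j|$ is convex and ends at zero, so $|c_j|\le|c_0|$. Summing squares over the singular vectors gives $\|y_j\|\le\|y_0\|$. ∎

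**Proof of Proposition 2.** The matrix of Lemma 2 satisfies $0\preceq S\preceq a^2I\preceq I/4$. On the range of $P$ we have $\sigma\ge2a$, so $\|PS\|\le a^24^{-m}\le4^{-m-1}$.

By Lemma 2, the minimizer of $Q$ over $Y$ has squared norm at most $(m+1)t^2\Gamma^2$. Since $\omega J\ge4(m+2)$, inequality (8) gives

$$\bar Q(y_0^J)-\min_{t\mathcal B}\bar Q\le Q(\mathbf y^J)-\min_YQ\le2(m+1)4^me^{-4m-8}t^2\Psi^2\le4^{-m}t^2\Psi^2/640 .$$

The last step uses $e^8>1280$ and $(m+1)16^m\le e^{4m}$. Lemma 1 applies. ∎

**Proof of Remark 1.** The block $y_1$ stays in the range of $K^T$, so we work on that subspace. Minimizing over $y_1$ gives $S=a^2(I-P)$, whence $PS=0$. The minimizer satisfies $Ky_1=aPy_0$, so $\|y_1\|\le\|y_0\|/2$.

For $\sigma\ge2a$, the map $(c_0,c_1)\mapsto(\sigma c_0,\sigma c_1-ac_0)$ has singular values in $[\sigma-a,\sigma+a]\subset[a,2]$. On $\ker K^T$ the Hessian equals $a^2I$. Thus (8) holds with $\omega=a/2$.

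Again $\omega J\ge4(m+2)$, so the error is at most $\frac52\,4^me^{-4m-8}t^2\Psi^2\le4^{-m}t^2\Psi^2/640$. Lemma 1 applies. ∎

### B.2 Acceleration

**Proof of Theorem 1.** In this proof every iterate stands for its difference from $x^\star$. Let $\varphi(\Delta)=D_f(x^\star+\Delta,x^\star)$. This function is convex and nonnegative, with $\varphi(0)=0$. Put $r_k=\lambda_k\Psi/\mu$ and

$$V_k(x,z)=\varphi(x)+\tfrac\mu2\|z\|^2+\tfrac{\lambda_k}8\big(\mathcal R(x)+\theta\mathcal R(z)\big).$$

We prove by induction that

$$V_k(x^k,z^k)\le200\mu r_k^2.\tag{10}$$

*Initialization.* We have $r_0\ge\max\{\varepsilon,\sqrt\kappa\|x^\star\|\}$. Taking $v=-Kx^\star$ in (A1) gives

$$\mathcal R(x^\star)\le h(Kx^\star)\le\Psi(\|x^\star\|+\varepsilon)/2\le\Psi r_0 .$$

By (A3) and $\theta\le1/2$, it follows that $V_0(x^0,z^0)\le(\frac12+2^{-17}+\frac12+\frac3{16})\mu r_0^2$.

*The step inequality.* Assume (10), and write $r=r_k$, $\bar x=\bar x^k$ and $\bar z=\bar z^k$. Multiply (6) by $\mu$, and use (2), $\lambda\le\lambda_k$ and $\theta\le1/2$. We find that $z=z^{k+1}$ satisfies

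$$\mu\langle z-\bar z,z\rangle+\theta\langle\nabla\varphi(\bar x),z\rangle+\tfrac{\theta\lambda_k}2\mathcal R(z)\le\theta\mu\big(2r\|z\|+\tfrac54r^2\big).\tag{11}$$

If $z$ satisfies (11), then so does $\beta z$ for every $\beta\in[0,1]$. Indeed, the left side at $\beta z$ is at most $\beta$ times its value at $z$, and the right side is at least $\beta$ times its value at $z$.

Set $M=1600\Psi r$. We claim that for every $z$ satisfying (11) and $\theta\mathcal R(z)\le M$, the point $x^+=(1-\theta)x^k+\theta z$ obeys

$$V_k(x^+,z)\le200(1-\theta/4)\mu r^2.\tag{12}$$

*Proof of the claim.* The definitions give $x^+-\bar x=\theta(z-\bar z)$. By the upper bound in (A3) and $L\theta^2\le\mu$,

$$\varphi(x^+)\le\varphi(\bar x)+\langle\nabla\varphi(\bar x),x^+-\bar x\rangle+\tfrac\mu2\|z-\bar z\|^2+\tau\theta^2\mathcal R(z-\bar z)^2 .$$

The tangent to $\varphi$ at $\bar x$ is at most $\varphi(x^k)$ at $x^k$, by convexity. At $0$ it is at most $-\frac\mu2\|\bar x\|^2+\tau\mathcal R(\bar x)^2$, by (A3). Hence

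$$\varphi(x^+)\le(1-\theta)\varphi(x^k)-\tfrac{\theta\mu}2\|\bar x\|^2+\theta\langle\nabla\varphi(\bar x),z\rangle+\tfrac\mu2\|z-\bar z\|^2+\mathcal E,$$

where $\mathcal E=\tau\theta\mathcal R(\bar x)^2+\tau\theta^2\mathcal R(z-\bar z)^2$.

Add (11), and use

$$2\langle z-\bar z,z\rangle=\|z\|^2+\|z-\bar z\|^2-\|\bar z\|^2,\qquad\|\bar z\|^2\le(1-\theta)\|z^k\|^2+\theta\|\bar x\|^2 .$$

With $X=\mathcal R(x^k)$, $Z=\theta\mathcal R(z^k)$ and $Z_+=\theta\mathcal R(z)$, the result is

$$\varphi(x^+)+\tfrac\mu2\|z\|^2+\tfrac{\lambda_k}2Z_+\le(1-\theta)\big(\varphi(x^k)+\tfrac\mu2\|z^k\|^2\big)+\mathcal E+\theta\mu\big(2r\|z\|+\tfrac54r^2\big).\tag{13}$$

By (10) we have $X+Z\le M$, and by (A3) we have $4\tau M\le\lambda_k/16$. The triangle inequality gives $\mathcal R(\bar x)\le X+Z$ and $\theta\mathcal R(z-\bar z)\le Z_++Z+\theta^2X$. Therefore

$$\mathcal E\le4\tau(\theta X^2+Z^2+Z_+^2)\le\tfrac{\lambda_k}{16}(\theta X+Z+Z_+).$$

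Insert this bound and $\mathcal R(x^+)\le(1-\theta)X+Z_+$ into (13). In the resulting bound on $V_k(x^+,z)$, the coefficients of $X$, $Z$ and $Z_+$ are $\frac{\lambda_k}8(1-\frac\theta2)$, $\frac{\lambda_k}{16}$ and $-\frac{3\lambda_k}{16}$. Consequently,

$$V_k(x^+,z)\le(1-\theta/2)V_k(x^k,z^k)+\theta\mu\big(2r\|z\|+\tfrac54r^2\big).$$

Moreover, $2\mu r\|z\|\le20\mu r^2+\mu\|z\|^2/20\le20\mu r^2+V_k(x^+,z)/10$. Thus

$$(1-\theta/10)V_k(x^+,z)\le(200-70\theta)\mu r^2\le(1-\theta/10)(200-50\theta)\mu r^2,$$

which proves (12).

*Completing the induction.* Inequality (12) forces $\theta\mathcal R(z)<M$. If $\theta\mathcal R(z^{k+1})>M$, then some multiple $z=\beta z^{k+1}$ with $0<\beta<1$ would satisfy both (11) and $\theta\mathcal R(z)=M$, a contradiction. So (12) holds for $z=z^{k+1}$. Since $V_{k+1}\le V_k$ pointwise and $r_{k+1}^2\ge(1-\theta/4)r_k^2$, inequality (10) holds at $k+1$.

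The bound on $D_f$ is contained in (10). For the distance, (A3) and $\tau\mathcal R(x^k)\le\tau M\le\lambda_k/64$ give

$$\tfrac\mu2\|x^k\|^2\le\varphi(x^k)+\tau\mathcal R(x^k)^2\le V_k(x^k,z^k)\le200\mu r_k^2 .\qquad∎$$

**Proof of Corollary 1.** We have $\lambda_k=\lambda$ once $k\ge(8/\theta)\log(\lambda_0/\lambda)$, and $\lambda_0/\lambda=\max\{1,\sqrt\kappa\|x^\star\|/\varepsilon\}$. Apply Theorem 1, Proposition 1 and the product counts of Section 2. ∎

**Proof of Proposition 3.** Put $\beta=\sqrt n/(12C_0W)$ and

$$T=\{\Sigma^{1/2}\Delta:\ \|\Sigma^{1/2}\Delta\|+\mathcal R(\Delta)/\beta\le1\}.$$

Let $\Pi'$ be the orthogonal projection onto the range of $\Sigma^{1/2}\Pi$, which has dimension $d$. For a point of $T$, write $\Delta=\Pi\Delta+Gv$ with $h(v)\le\beta$. Then

$$\langle\xi,\Sigma^{1/2}\Delta\rangle\le\|\Pi'\xi\|+\beta\,h^\circ\big(G^T\Sigma^{1/2}(I-\Pi')\xi\big).$$

The vector $\Pi'\xi$ is centered and independent of $(I-\Pi')\xi$. By Jensen's inequality, the expectation of the right side is at most $\sqrt d+\beta W$.

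Apply (9) to $A\Sigma^{-1/2}$ with $u=\sqrt n/(12C_0)$, assuming $n\ge144C_0^2d$. The deviation on $T$ is then at most $\sqrt n/4$.

Write $\alpha_1=\|A\Delta\|/\sqrt n$, $\alpha_2=\|\Sigma^{1/2}\Delta\|$ and $\alpha_3=\mathcal R(\Delta)/\beta$. By homogeneity, $|\alpha_1-\alpha_2|\le(\alpha_2+\alpha_3)/4$ for every $\Delta$. The Cauchy–Schwarz inequality gives

$$\alpha_1^2\le2(\alpha_2^2+\alpha_3^2),\qquad\alpha_2^2\le2(\alpha_1^2+\alpha_3^2).$$

Since $D_f(x+\Delta,x)=\alpha_1^2/2$, the claim follows with $\tau=\beta^{-2}$. ∎

**Proof of Corollary 2.** Condition (A1) holds because $\Psi\ge2\sqrt s$. Let $\Lambda=\lambda_{\max}(\Sigma)$. The Gaussian maximal inequality allows $W=2\rho\sqrt{\Lambda\log l}$, so Proposition 3 and the assumed sample size give (A3).

Conditioning on $e$ shows that $\nabla f(x^\star)=-A^Te/n$ has the law of $(\|e\|/n)\Sigma^{1/2}\xi$, with $\xi$ independent of $e$. Outside an event of probability $e^{-n/2}+3/l$, Gaussian tail bounds give

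$$\|e\|\le2\nu\sqrt n,\qquad\|G^T\Sigma^{1/2}\xi\|_\infty\le2\rho\sqrt{\Lambda\log l},\qquad\|\Pi\Sigma^{1/2}\xi\|\le\sqrt\Lambda\big(\sqrt d+\sqrt{2\log l}\big).$$

These imply (A2). The bound on $\varepsilon=\lambda\Psi/\mu$ follows by substitution. ∎

### B.3 Lower bounds

**Proof of Theorem 2.** We use a resisting oracle in the manner of Nemirovsky (1992). The hidden matrix is a chain whose null vector has constant mass at both ends.

*The chain.* Let $M=N+2$ and $\phi=(1,M^{-1/2},\dots,M^{-1/2},1)\in\mathbb R^M$, so that $2\le\|\phi\|^2\le3$. Define $E\in\mathbb R^{(M-1)\times M}$ by

$$(E\alpha)_j=M^{-1/2}(\alpha_j/\phi_j-\alpha_{j+1}/\phi_{j+1}).$$

The matrix $E$ is bidiagonal with entries of magnitude at most 1, so $\|E\|\le2$. Also $E\phi=0$.

Let $\zeta_j=\sqrt M\,\big(1-\sum_{i\le j}\phi_i^2/\|\phi\|^2\big)$ for $1\le j<M$. With the convention $\zeta_0=\zeta_M=0$, we have $(E^T\zeta)_j=(\zeta_j-\zeta_{j-1})/(\sqrt M\phi_j)$. Hence

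$$E^T\zeta=(1,0,\dots,0)^T-\phi/\|\phi\|^2,\qquad\|\zeta\|_\infty\le\sqrt M .$$

*The oracle.* Split $\mathcal I=\{1,\dots,s\}$ into halves $\mathcal I_1,\mathcal I_2$, and define the orthonormal vectors

$$v_0=\frac{2\cdot\mathbf 1_{\mathcal I_1}+\mathbf 1_{\mathcal I_2}}{\sqrt{5s/2}},\qquad v_1=\frac{-\mathbf 1_{\mathcal I_1}+2\cdot\mathbf 1_{\mathcal I_2}}{\sqrt{5s/2}} .$$

Then $\mathbf 1_{\mathcal I}=\gamma(3v_0+v_1)$ with $\gamma=\sqrt{s/10}$. The penalty matrix will be

$$K=\frac13\begin{bmatrix}I_p\\H\end{bmatrix},\qquad H=UEV^T,$$

where $U=[u_1,\dots,u_{M-1}]$ and $V=[v_1,\dots,v_M]$ have orthonormal columns in $\mathbb R^p$. Every such $K$ satisfies $I/9\preceq K^TK\preceq I$. In both parts of the theorem, $b$ will depend only on $v_0$, $v_1$ and the given parameters, so it is fixed before any query.

We may assume that query $i$ is a pair $(x_i,y_i)$, answered by $(Hx_i,H^Ty_i)$. Treat the output as one more query, $(x_{N+1},y_{N+1})=(x^{\rm out},0)$. Reserve $M-1$ disjoint blocks of $\lfloor p/M\rfloor$ coordinates. On receiving query $i$, make two choices.

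First, choose a unit vector $v_{i+1}$ supported on $\mathcal I$ and orthogonal to $v_0,\dots,v_i$ and $x_1,\dots,x_i$. This is possible because $2i+1\le2M-1<s$.

Second, consider the vectors that are supported on block $i$, have entries in $[-1,1]$, and are orthogonal to $y_1,\dots,y_i$. An extreme point of this polytope has at least

$$\lfloor p/M\rfloor-i\ge p/M-M\ge p/(2M)$$

entries equal to $\pm1$. Normalize it to obtain $u_i$, so that $\|u_i\|_\infty\le\sqrt{2M/p}$.

These choices ensure $v_j\perp x_i$ for $j>i$ and $u_j\perp y_i$ for $j\ge i$. Since $E$ is bidiagonal, $Hx_i$ and $H^Ty_i$ depend only on vectors already chosen. All answers are therefore consistent with the final $H$.

Put $\bar v=V\phi/\|\phi\|^2$ and $\eta=U\zeta$. The construction gives

$$Hv_0=H\bar v=0,\qquad v_1-\bar v=H^T\eta,\qquad\|\eta\|_\infty\le M\sqrt{2/p},$$

together with $\langle\bar v,v_M\rangle\ge1/3$ and $\langle x^{\rm out},v_M\rangle=0$.

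*Part (i).* Take $b=x^\star=\lambda\sqrt s\,(2\cdot\mathbf 1_{\mathcal I_1}+\mathbf 1_{\mathcal I_2})$, a multiple of $v_0$. Then $Kx^\star$ has $s$ nonzero entries and $\nabla f(x^\star)=0$, so (A1)–(A3) hold. Consider

$$\tilde x=x^\star-\tfrac{\lambda\gamma}3(3v_0+\bar v).$$

Since $\|\tilde x-x^\star\|\le\lambda\sqrt s/3$, this vector is positive on $\mathcal I$. It vanishes elsewhere, and $H\tilde x=0$. Also $\gamma\|\eta\|_\infty\le M\sqrt{s/(5p)}\le1$. Hence $(\mathbf 1_{\mathcal I},-\gamma\eta)$ is a subgradient of the $\ell_1$ norm at $K\tilde x$. Moreover,

$$b-\tilde x=\tfrac\lambda3(\mathbf 1_{\mathcal I}-\gamma H^T\eta)=\lambda K^T(\mathbf 1_{\mathcal I},-\gamma\eta).$$

This is the optimality condition for (1), so $\tilde x=\hat x$. Projecting onto $v_M$ and using $\varepsilon=2\lambda\sqrt s$, we obtain

$$\|x^{\rm out}-\hat x\|\ge\lambda\gamma/9=\varepsilon/(18\sqrt{10})\ge\varepsilon/60 .$$

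*Part (ii).* Put $\gamma'=\lambda\sqrt p/(9M)$, $b=\gamma'v_1$ and $x^\star=\gamma'\bar v$. Then $Kx^\star$ has at most $s$ nonzero entries, and $b-x^\star=K^T(0,3\gamma'\eta)$. We have $3\gamma'\|\eta\|_\infty\le\lambda\sqrt2/3<\lambda/2$. Projecting onto $v_M$ gives $\|x^{\rm out}-x^\star\|\ge\gamma'/3$. ∎

**Proof of Proposition 4.** Draw $\beta$ from the prior in Appendix A. Each coordinate of an $N$-local estimator estimates $\beta$ from at most $(2N+1)^q$ independent $\mathcal N(\beta,\nu^2)$ observations. Apply the van Trees inequality and sum over the $p$ vertices. The supremum of the risk is at least its average under the prior. ∎
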